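# Two Dimensions Suffice for End-to-End Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning trains a query encoder and a key encoder to tell $n$ samples apart in an embedding space whose dimension $d$ is far smaller than $n$. The loss is then non-convex even as a function of the network outputs, and widening the networks does not remove this difficulty. We prove that it can nevertheless be minimized globally as soon as $d\ge2$. Noisy gradient descent with weight decay, applied simultaneously to all layers of two deep ReLU networks, drives the low-temperature InfoNCE loss below any $\varepsilon$ with polynomial width and polynomially many steps. Without noise, we show that under a small enough ridge penalty on the embeddings, every second-order stationary point retrieves all samples correctly. Both statements hold for every $n$ and every number of negative samples, and both fail for $d=1$.

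## 1 Introduction

Many representation learning systems, from self-supervised vision (He et al., 2020) to passage retrieval (Karpukhin et al., 2020), consist of two networks trained together. One produces a query $q_i\in\mathbb R^d$ for the $i$-th sample, and the other produces a key $k_i\in\mathbb R^d$. The contrastive loss asks each query to score its own key above the others. In practice $n$ is in the millions while $d$ is in the hundreds.

Wen (2020) began the optimization theory of this scheme for deep networks and asked what solution it finds. That paper proves that gradient descent makes the derivative of the loss with respect to the *outputs* small. For the usual supervised losses, which are convex in the outputs, such a bound essentially settles the matter. Here it does not. If all outputs are zero, the derivative vanishes and retrieval is at chance level.

The obstruction is that the score matrix $(\langle q_i,k_j\rangle)$ has rank at most $d$, however wide the networks are. The standard argument for escaping saddles of a factorized model adds a new direction orthogonal to all current embeddings, and this needs $d$ of order $n$. We therefore ask: *how large must the embedding dimension be for joint training of the two encoders to reach the global optimum?*

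The answer is two, which is also the dimension needed merely to represent a solution. Our contributions are as follows.

- For every $d\ge2$, end-to-end gradient descent with Gaussian noise and weight decay reaches loss $\varepsilon$. The width, the inverse temperature and the number of steps are polynomial, and the encoders may use equal step sizes (Theorem 4.1).
- For every $d\ge2$, all second-order stationary points of the loss with a small ridge penalty have nearly zero loss (Theorem 4.2). This gives a noise-free convergence result. It also applies to softmax classification with any number of classes (Corollary 4.3).

The difficulty comes entirely from moving both encoders. If the queries are frozen and point in distinct directions, the problem is convex in the keys and is solved by large multiples of $k_i=q_i/\|q_i\|$. Under joint training, queries can vanish or become parallel, and keys can cluster at many scales.

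## 2 Related Work

Two lines of work bear on our results.

### Unsupervised Contrastive Learning

Our model is that of Wen (2020), with a temperature added. Merad et al. (2020) study convergence for a single wide encoder under assumptions on its outputs along the trajectory. Anil et al. (2024) study when wide contrastive models are described by kernels. Wen and Li (2021) analyze feature learning under a sparse coding model. Chaudhry (2026) studies temperature annealing for Langevin dynamics of embeddings on a compact manifold. Bangachev et al. (2026) determine the margins that low-dimensional embeddings can *represent*, and test optimization experimentally. For general triplet constraints, even finding a local optimum is hard (Yan et al., 2025), so the structure of instance discrimination matters.

With free embeddings and all negatives, our loss is the unconstrained features model with $n$ classes. Its regularized landscape is known to be benign for $d>n$ (Zhu et al., 2021; Zhou et al., 2022) and for $d=n$ (arXiv:2407.10702). For $d\ll n$, Jiang et al. (2024) describe the global minimizers of a normalized version. Theorem 4.2 controls all second-order stationary points down to $d=2$. In exchange, it needs a small penalty and concludes near-optimality rather than exact optimality.

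### Optimization of Deep Learning

Neural tangent kernel analyses (Jacot et al., 2018; Allen-Zhu et al., 2019) reduce training to preconditioned descent on the outputs, so they inherit any non-convexity found there. General global guarantees for Langevin dynamics can require exponential time (Raginsky et al., 2017). Hitting-time bounds (Zhang et al., 2017) require an isoperimetric inequality for the problem at hand.

We borrow two ideas. The first is that a Markov process reaches small Fisher information long before it mixes (Balasubramanian et al., 2022), and that this local stationarity can already imply optimization guarantees (Liu et al., 2024). The second is that a change of measure carries overwhelmingly likely properties of the initialization through Langevin training. Tsipory et al. (2026) use it to prove convergence for networks with smooth activations. Our main new ingredient is an inequality for the rank-constrained contrastive loss, Lemma 4.4.

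## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and tuples of vectors, and spectral for matrices. We collect the embeddings as $Q=(q_i)_{i\in[n]}$, $K=(k_i)_{i\in[n]}$ and $Z=(Q,K)\in\mathbb R^{2nd}$. A symmetric matrix $\Gamma$ is *$\kappa$-conditioned* if $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$. A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

### 3.2 Problem Setup

The training set is $S=\{\mathbf x_1,\dots,\mathbf x_n\}$, with $n\ge2$.

**Definition 3.1 (Networks and initialization).** Let $L\ge2$ and let $\sigma$ be the ReLU. The encoders have hidden width $m$ and output dimension $d$:
$$q_i=\mathbf W_L\sigma(\cdots\sigma(\mathbf W_0\mathbf x_i)),\qquad k_i=\theta_L\sigma(\cdots\sigma(\theta_0\mathbf x_i)).$$
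The entries of $\mathbf W_l$ and $\theta_l$ are initialized independently from $\mathcal N(0,\sigma_l^2)$, where $\sigma_l^2=2/m$ for $l<L$ and $\sigma_L^2=1/d$.

**Definition 3.2 (Contrastive loss).** Fix an inverse temperature $\beta>0$ and a number of negatives $1\le k\le n-1$. Let $\mathcal N_i$ be a uniformly random $k$-subset of $[n]\setminus\{i\}$, and put
$$s_{ij}=\beta\langle q_i,k_j-k_i\rangle,\qquad \ell_i=\mathbb E_{\mathcal N_i}\log\Big(1+\sum_{j\in\mathcal N_i}e^{s_{ij}}\Big),\qquad L_S=\frac1n\sum_{i=1}^n\ell_i .$$
We also write $\mathcal L=nL_S$ and $\bar L=\min(L_S,1)$. Retrieval is *perfect* if $s_{ij}<0$ for all $i\ne j$.

**Algorithm 1 (End-to-end training with noise and weight decay).** The inputs are step sizes $\eta,\gamma$, a noise level $\tau$ and a number of steps $T$. Initialize as in Definition 3.1. At each step, update all layers of both networks simultaneously:
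$$\mathbf W_l\leftarrow\mathbf W_l-\eta\big(\nabla_{\mathbf W_l}L_S+\tau\sigma_l^{-2}\mathbf W_l\big)+\sqrt{2\eta\tau}\,\Xi_l,$$
$$\theta_l\leftarrow\theta_l-\gamma\big(\nabla_{\theta_l}L_S+\tau\sigma_l^{-2}\theta_l\big)+\sqrt{2\gamma\tau}\,\Xi_l'.$$
Here $\Xi_l,\Xi_l'$ are fresh standard Gaussian matrices, and gradients are computed by back-propagation.

**Remark.** The algorithm of Wen (2020) is the case $\tau=0$, $\beta=1$.

### 3.3 Assumptions

We use the same two assumptions on the data as Wen (2020).

**Assumption 1 (Normalization).** $\|\mathbf x_i\|=1$ for all $i$.

**Assumption 2 (Non-degeneracy).** For some $\delta\in(0,1]$, we have $\|\mathbf x_i-\mathbf x_j\|\ge\delta$ for all $i\neq j$.

## 4 Main Theory

**Theorem 4.1 (Global convergence in polynomial time).** There are absolute constants $C_1,C_2,C_3$ for which the following holds. Let $d\ge2$ and $\varepsilon\in(0,1)$, and suppose Assumptions 1 and 2 hold. Put $N=ndL/\delta$ and $\rho=\max(\eta/\gamma,\gamma/\eta)$, and suppose
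$$\tau\le(\varepsilon/N^{C_1})^4,\qquad \beta\ge\tau^{-6},\qquad m\ge(\beta\rho)^{C_2},\qquad \eta,\gamma\le m^{-C_3}.$$
Then Algorithm 1 with $T=\lceil\beta^2/(\tau d\min(\eta,\gamma))\rceil$ satisfies
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\min\big\{L_S(\mathbf W^{(t)},\theta^{(t)}),1\big\}\le\varepsilon .$$

Taking $\eta=\gamma$ and each parameter at its threshold makes everything polynomial in $n,d,L,1/\delta,1/\varepsilon$. By Fact 1 below, a uniformly chosen iterate has perfect retrieval with probability at least $1-2n^2\varepsilon$. The proof does not use that the two encoders receive the same inputs. It therefore also covers paired data, such as queries and documents, when each side satisfies the assumptions.

The second theorem describes the landscape itself, with $\beta=1$ and no noise.

**Theorem 4.2 (No bad second-order stationary points).** There is an absolute constant $C$ for which the following holds. Let $d\ge2$, $\beta=1$ and $\lambda>0$, and let $\Gamma$ be $\kappa$-conditioned. Then every second-order stationary point of
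$$F(Z)=L_S(Z)+\tfrac\lambda2\langle Z,\Gamma Z\rangle$$
satisfies $\min\{L_S(Z),1\}\le(n\kappa)^C\lambda^{1/(40n^2)}$.

The case $\Gamma=I$ is the embedding penalty of Sohn (2016). A general $\Gamma$ covers weight decay in kernel models.

**Corollary 4.3.** Let $d\ge2$.

(a) Let $\Theta$ be any positive definite matrix. From almost every initial point, the flow $\dot Z=-\Theta\nabla F(Z)$ converges to a point satisfying the bound of Theorem 4.2.

(b) Consider the unconstrained features model with $n$ classes and $r$ samples per class,
$$\frac1{nr}\sum_{i,a}\log\sum_{j=1}^ne^{\langle q_{i,a},\,k_j-k_i\rangle}+\frac\lambda2\Big(\sum_j\|k_j\|^2+\frac1r\sum_{i,a}\|q_{i,a}\|^2\Big).$$
If $0<\lambda\le n^{-C'n^2}$, for an absolute constant $C'$, then every second-order stationary point classifies all samples correctly.

The flow in (a) is the form that training takes in the tangent kernel limit, with $\Theta$ built from the two kernels and the two step sizes.

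**Remark (Sharpness).** If $d=1$, sample $i$ can be retrieved only when $k_i$ is the strictly largest or the strictly smallest key. For $n\ge3$, Fact 1 then gives $L_S\ge(\log2)/n^2$ everywhere. So none of these results extends to $d=1$.

### 4.1 Main Technical Lemmas

The first lemma says that a distribution over embeddings with large loss cannot be close to stationary for the Langevin dynamics. Its proof is in Appendix C.

**Lemma 4.4 (Fisher information bound).** Let $d\ge2$, $b\ge1$ and $\beta\ge b^6$. Let $\Gamma$ be $\kappa$-conditioned and put $V=b\mathcal L+\frac12\langle Z,\Gamma Z\rangle$. For every smooth, compactly supported $f$,
$$\int\bar L\,f^2e^{-V}\le\frac{(nd\kappa)^{O(1)}}{b^{1/4}}\int f^2e^{-V}+4\int\|\nabla f\|^2e^{-V}.$$

The second lemma is its deterministic counterpart, proved in Appendix D. Put
$$P_{ij}=\partial\ell_i/\partial s_{ij}\quad(j\ne i),\qquad p_i=\sum_{j\ne i}P_{ij}.$$
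Thus $p_i$ is the softmax probability that query $i$ selects a wrong key.

**Lemma 4.5 (Second-order bound).** Let $d\ge2$, $\beta=1$ and $0<\lambda\le4^{-n^2}$, and let $\Gamma$ be $\kappa$-conditioned. At every second-order stationary point of $\mathcal L+\frac\lambda2\langle Z,\Gamma Z\rangle$,
$$\max_ip_i\le(n\kappa)^{O(1)}\lambda^{1/(32n^2)}\log(1/\lambda).$$

## 5 Proof Techniques

### 5.1 Key Facts

**Fact 1.** We have $\bar L\le2n\sum_ip_i$. If retrieval is not perfect, then $L_S\ge(\log2)/n^2$.

*Proof.* Suppose $s_{ij}\ge0$ for some $i\ne j$. The index $j$ is sampled with probability at least $1/n$, so $p_i\ge1/(2n)$ and $\ell_i\ge(\log 2)/n$. Otherwise $y=\sum_{j\in\mathcal N_i}e^{s_{ij}}\le n-1$ always. Then $\log(1+y)\le ny/(1+y)$, and so $\ell_i\le np_i$. ∎

Let $\Pi_i=-\sum_jP_{ij}s_{ij}=-\langle q_i,\nabla_{q_i}\mathcal L\rangle$ and $\Pi=\sum_i\Pi_i$. By bilinearity, $\langle Z,\nabla\mathcal L\rangle=-2\Pi$.

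**Fact 2.** We have
$$P_{ij}\le\min(1,e^{s_{ij}}),\qquad -P_{ij}s_{ij}\le\sqrt{P_{ij}},\qquad \Pi_i\le\log n-\ell_i.$$
Along any smooth curve, $\ddot\ell_i\le\sum_jP_{ij}(\ddot s_{ij}+\dot s_{ij}^2)$.

*Proof.* Given $\mathcal N_i$, let $\pi$ be the softmax of $(s_{ij})$ over $j\in\mathcal N_i\cup\{i\}$, where $s_{ii}=0$. Then $P_{ij}=\mathbb E\pi_j$, which gives the first bound. The second follows from $x\log(1/x)\le\sqrt x$. The third holds because $\Pi_i+\ell_i$ is the expected entropy of $\pi$. Finally, the Hessian of log-sum-exp is a variance under $\pi$, which is at most the second moment. ∎

A direction $X=(u_l,v_l)_{l\in[n]}$ moves $q_l$ with velocity $u_l$ and $k_l$ with velocity $v_l$. Its *gain* is
$$\mathcal G(X)=-\langle X,\nabla\mathcal L\rangle=-\beta\sum_{i\ne j}P_{ij}\big(\langle u_i,k_j-k_i\rangle+\langle q_i,v_j-v_i\rangle\big).\tag{5.1}$$
The next two facts provide directions that improve all $n(n-1)$ comparisons at once, with no spare dimension.

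**Fact 3 (Splitting the keys).** Fix $j\in[n]$ and $x\in\mathbb R^d$. Let $u=0$, $v_j=0$, and $v_l=\operatorname{sign}(\langle q_l,x\rangle)\,x$ for $l\ne j$. Then
$$\mathcal G(X)\ge\beta\sum_{l\ne j}P_{lj}|\langle q_l,x\rangle|-\beta p_j|\langle q_j,x\rangle|.$$

*Proof.* For $l\ne j$ and any $l'$, we have $\langle q_l,v_{l'}-v_l\rangle\le0$. This quantity equals $-|\langle q_l,x\rangle|$ when $l'=j$. For $l=j$ it is at most $|\langle q_j,x\rangle|$. ∎

**Fact 4 (Bending).** Let $\varphi:\mathbb R^d\to\mathbb R$ be concave and nonnegative at all keys, and let $g_l$ be a supergradient at $k_l$. Let $u_l=-\|q_l\|g_l$ and $v_l=\varphi(k_l)\,q_l/\|q_l\|$, with $v_l=0$ if $q_l=0$. Then
$$\mathcal G(X)\ge\beta\sum_{i\ne j}P_{ij}\|q_i\|\big(\varphi(k_i)+\langle g_i,k_j-k_i\rangle-\varphi(k_j)\big),$$
and every term of the sum is nonnegative.

*Proof.* Insert $\langle q_i,v_j\rangle\le\|q_i\|\varphi(k_j)$ and $\langle q_i,v_i\rangle=\|q_i\|\varphi(k_i)$ into (5.1). Concavity gives the sign. ∎

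For fixed $\varphi$, this is the Hamiltonian vector field of $\|q\|\varphi(k)$. It preserves volume, which makes it usable in the presence of noise.

### 5.2 Proof Overview of Technical Lemmas

**Fisher information bound.** Small Fisher information means that no vector field has a large expected gain. Since $d\ge2$, we can apply Fact 3 with $x\perp q_j$. It shows that $P_{ij}$ can be large only when $q_i$ lies in a very thin slab. A distribution cannot concentrate on a slab thinner than the scale set by the curvature of the loss. This gives $\mathbb EP_{ij}\lesssim Mb^{-1/4}$, where $M$ is the typical size of $Z$.

A priori, $M$ could be as large as $\sqrt b$, which would make the bound useless. Fact 4 closes the gap. It shows that the curvature in $q_i$ is much smaller when $q_i$ is long, so long queries make almost no errors. Short queries push too weakly to overcome the weight decay. Together these bound $M$ independently of $b$ and $\beta$.

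**Second-order bound.** We find a gap among the scales of the distances between keys, and dilate every cluster below the gap. This shows that $\lambda\|Z\|^2$ is small. We then perturb a single pair $(q_i,k_i)$. Stability forces a certain matrix to have $d$ singular values of size at least $p_i/2$. First-order stationarity forces the same matrix to be nearly of rank one.

### 5.3 Proof Sketch of Theorem 4.1

In continuous time, the relative entropy decreases at a rate given by the Fisher information, so the Fisher information is small on average. Meanwhile, the density of the weights relative to their initial law stays below $2e^B$, with $B$ independent of $m$. For large $m$, the last hidden features therefore remain well conditioned.

Given the hidden layers, the embeddings are then a well-conditioned linear image of the last layers. Lemma 4.4 applies to each such fiber and bounds the loss. Girsanov's theorem transfers the bound to Algorithm 1. The details are in Appendix A.

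## 6 Conclusion and Future Work

For instance discrimination, every embedding dimension that can represent a solution also allows joint training to find one in polynomial time. Several questions are left open by our analysis.

- Theorem 4.1 uses noise, weight decay and a low temperature, and its polynomials have large degree. Theorem 4.2 needs an exponentially small penalty. We do not know whether equal-step gradient descent without noise takes polynomial time when $d=2$.
- Our theorems concern the training loss. They do not show that the learned features transfer to other tasks.
- Facts 3 and 4 move the embeddings off the sphere, so the cosine loss requires other directions.

# Appendix

## A Proof of the Main Theorems

### A.1 Proof of Theorem 4.1

We choose $C_1$, $C_2$, $C_3$ large, in this order. The restriction of the first layers to the span of the data evolves, together with the other layers, independently of the rest. We may therefore assume that the input dimension is at most $n$.

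**Step 1: the diffusion.** Let $w\in\mathbb R^p$ list the weights of both networks, each divided by its $\sigma_l$. Its initial law is $\nu=\mathcal N(0,I)$. Put
$$b=\frac1{n\tau},\qquad U(w)=b\mathcal L+\frac12\|w\|^2,\qquad h=\tau d\min(\eta,\gamma).$$
Algorithm 1 reads $w\leftarrow w-hH\nabla U(w)+\sqrt{2hH}\,\xi$ with $\xi$ standard Gaussian. Here $H$ is diagonal and constant on each layer, and $I\preceq H\preceq\rho mI$. This is the Euler scheme for
$$dw_t=-H\nabla U(w_t)\,dt+\sqrt{2H}\,dB_t,\tag{A.1}$$
run until time $t_*=Th\in[\beta^2,\beta^2+1]$.

The function $U$ is locally Lipschitz, and back-propagation gives its gradient almost everywhere. By homogeneity, each layer $w^{(l)}$ satisfies $\langle w^{(l)},\nabla_{w^{(l)}}\mathcal L\rangle=-\Pi\ge-n\log n$. Hence the drift of $\|w_t\|^2$ is bounded above, and (A.1) does not explode. Its solution is the symmetric diffusion with invariant law $\mu=e^{-b\mathcal L}\nu/\mathcal Z$, where $\mathcal Z\le1$. Its Dirichlet form is the closure of $\int\langle\nabla f,H\nabla f\rangle\,d\mu$ on $C_c^\infty$ (Fukushima et al., 2011).

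**Step 2: density and entropy.** We have $\ell_i\le\log n+\beta\|Z\|^2$ and $\mathbb E_\nu\|Z\|^2=2n$. Put $B=30n^2b\beta/\varepsilon$. Markov's inequality gives $\nu(b\mathcal L>B)\le\varepsilon/10$.

Start (A.1) from $\mu_0=\nu(\,\cdot\mid b\mathcal L\le B)$, and let $\mu_t=f_t\mu$ be its law at time $t$. Then $f_0\le2\mathcal Ze^B$, and a symmetric Markov semigroup preserves this bound. Hence
$$\mu_t\le2e^B\nu\qquad\text{for all }t.\tag{A.2}$$
Also $\mathrm{KL}(\mu_0\|\mu)\le B+1$. Entropy dissipation (Bakry et al., 2014, §5.2) and $H\succeq I$ give
$$\int_0^\infty4\int\|\nabla\sqrt{f_t}\|^2\,d\mu\,dt\le B+1.\tag{A.3}$$
Let $\mathcal E$ be the event of Lemma B.2, which depends only on the hidden layers. Since $B\le\beta^2$, (A.2) gives
$$\mu_t(\mathcal E^c)\le e^{-\sqrt m}.\tag{A.4}$$

**Step 3: applying Lemma 4.4.** Fix hidden layers in $\mathcal E$, and let $a$ denote the last-layer coordinates of $w$. Then $Z=\mathcal Ta$ for a linear map $\mathcal T$. The eigenvalues of $\mathcal T\mathcal T^\top$ are those of the two Gram matrices in Lemma B.2(b), divided by $d$. So $\Gamma=(\mathcal T\mathcal T^\top)^{-1}$ is $\kappa$-conditioned with $\kappa=N^{O(1)}$.

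Write $a=\mathcal T^\top\Gamma Z+a_\perp$ with $a_\perp\in\ker\mathcal T$. Then
$$\|a\|^2=\langle Z,\Gamma Z\rangle+\|a_\perp\|^2,\qquad \|\nabla_Zf\|^2\le\kappa\|\nabla_af\|^2.$$
Apply Lemma 4.4 in the variable $Z$, and integrate over $a_\perp$ and the hidden layers:
$$\int_{\mathcal E}\bar Lf^2\,d\mu\le N^{O(1)}b^{-1/4}\int f^2\,d\mu+4\kappa\int\|\nabla f\|^2\,d\mu .$$
By density, this extends to the domain of the Dirichlet form. Taking $f=\sqrt{f_t}$ and using (A.3) and (A.4), we get
$$\frac1{t_*}\int_0^{t_*}\mathbb E\bar L(w_t)\,dt\le N^{O(1)}b^{-1/4}+\frac{\kappa(B+1)}{\beta^2}+e^{-\sqrt m}\le\frac{3\varepsilon}{10}.\tag{A.5}$$

**Step 4: discrete time.** Let $\underline t=h\lfloor t/h\rfloor$. Compare (A.1) with the continuously interpolated Euler scheme, both started from $\mu_0$. By Girsanov's theorem and localization, the relative entropy of the first path law with respect to the second is at most
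$$\frac14\,\mathbb E\int_0^{t_*}\big\|H^{1/2}\big(\nabla U(w_t)-\nabla U(w_{\underline t})\big)\big\|^2dt,$$
with the expectation taken under (A.1). By Lemma B.3 and Pinsker's inequality, the two laws are within $\varepsilon/10$ in total variation.

Lemma B.3 also lets us replace $w_t$ by $w_{\underline t}$ in (A.5), at a cost of $\varepsilon/10$. Replacing $\mu_0$ by $\nu$ costs another $\varepsilon/10$. Since $0\le\bar L\le1$, the theorem follows. ∎

### A.2 Proof of Theorem 4.2 and Corollary 4.3

If $\lambda>4^{-n^2}$, the claimed bound is at least $1$. Otherwise apply Lemma 4.5 to $nF$, with $n\Gamma$ in place of $\Gamma$, and then apply Fact 1. The logarithm is absorbed because $\lambda^{1/(160n^2)}\log(1/\lambda)\le160n^2$. This proves the theorem.

For (a), a linear change of variables reduces to $\Theta=I$. The function $F$ is coercive and real analytic, so every trajectory converges to a critical point by Łojasiewicz's theorem. By the center-stable manifold theorem, the initial points whose limit has a negative Hessian eigenvalue form a null set. This is the argument of Lee et al. (2016) and Panageas and Piliouras (2017), applied to the time-one map. Theorem 4.2 applies to all other limits.

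For (b), given the keys, the features $q_{i,a}$ of one class are stationary points of the same strictly convex function. They therefore coincide. On the subspace where they coincide, the objective is $F$ with $k=n-1$ and $\Gamma=I$. Apply Theorem 4.2 and Fact 1. ∎

## B Auxiliary Lemmas

**Lemma B.1 (Thin slabs).** Let $g(z,z')$ belong to the Sobolev space $H^1$, and let $e(z')$ be a measurable unit vector. For $a>0$,
$$\int_{|\langle z,e(z')\rangle|\le a}g^2\le2a\,\|g\|_{L^2}\|\nabla_zg\|_{L^2}.$$

*Proof.* On almost every line in direction $e(z')$, we have $\sup g^2\le\int|g|\,|\partial_eg|$. Integrate over the slab and apply the Cauchy–Schwarz inequality. ∎

For either network, let $\mathbf h_{i,l}$ be the output of hidden layer $l\in\{0,\dots,L-1\}$ on input $\mathbf x_i$. Let $\mathbf D_{i,l}$ be the diagonal $0$–$1$ matrix of its activation pattern. For $l\le l'$, we call
$$\mathbf W_{l'}\mathbf D_{i,l'-1}\mathbf W_{l'-1}\cdots\mathbf D_{i,l}\mathbf W_l$$
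a *partial product*, and likewise for $\theta$.

**Lemma B.2 (Random features).** There is an absolute constant $c$ such that, for $m\ge N^c$, the following event $\mathcal E$ has $\nu$-probability at least $1-\exp(-m/N^{c})$. In both networks:

(a) $\frac12\le\|\mathbf h_{i,l}\|\le2$ for all $i$ and $l$;

(b) the Gram matrix of $(\mathbf h_{i,L-1})_{i\in[n]}$ has all eigenvalues in $[N^{-c},4n]$;

(c) every partial product with $1\le l\le l'\le L-1$ has norm $O(\sqrt L)$.

*Proof.* Lemma 7.3(a) of Allen-Zhu et al. (2019) states that (c) holds with probability $1-e^{-\Omega(m/L)}$ once $m\ge\Omega(nL\log(nL))$.

For the rest, we use the arc-cosine kernel (Cho and Saul, 2009),
$$\psi(x)=\frac{\sqrt{1-x^2}+(\pi-\arccos x)\,x}{\pi}.$$
Condition on the inputs to a layer. The inner product of two outputs, divided by the norms of the two inputs, is an average of $m$ independent sub-exponential variables. Its mean is $\psi$ applied to the cosine of the inputs. The function $\psi$ is $1$-Lipschitz and $\psi(1)=1$.

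Let $\zeta$ be at most a small multiple of $1/L$. By Bernstein's inequality, with probability $1-O(n^2L)e^{-\Omega(m\zeta^2)}$, part (a) holds and the last Gram matrix is entrywise within $O(L\zeta)$ of $\Sigma=(\psi^{\circ L}(\langle\mathbf x_i,\mathbf x_j\rangle))_{i,j}$.

It remains to bound $\Sigma$ from below, for which we use Hadamard powers as in Oymak and Soltanolkotabi (2020). The function $\psi$ is increasing and nonnegative, with $\psi'(x)\ge1-\sqrt{1-x}$. So $1-\psi(1-u)\ge u(1-\sqrt u)$. Put $u_0=(\delta/2L)^2$. It follows that the off-diagonal entries of the correlation matrix $(\psi^{\circ(L-1)}(\langle\mathbf x_i,\mathbf x_j\rangle))$ lie in $[0,1-u_0/2]$.

Let $r$ be the least even integer exceeding $2\log(2n)/u_0$. The $r$-th Hadamard power of this matrix is at least $I/2$, by diagonal dominance, and all its Hadamard powers are positive semidefinite. Since $\psi''(x)=1/(\pi\sqrt{1-x^2})$, the Taylor coefficients of $\psi$ are nonnegative, and the $r$-th is $\Omega(r^{-5/2})$. Thus $\Sigma\succeq\Omega(r^{-5/2})I$. Taking $\zeta$ to be a small enough inverse power of $N$ proves (b). ∎

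**Lemma B.3 (Discretization).** In the setting of Appendix A.1,
$$\mathbb E\int_0^{t_*}\Big(\big\|H^{1/2}\big(\nabla U(w_t)-\nabla U(w_{\underline t})\big)\big\|^2+\big|\bar L(w_t)-\bar L(w_{\underline t})\big|\Big)dt\le\frac{\varepsilon^2}{100}.$$

*Proof.* The quantities $p,B,t_*,\|H\|,b,\beta,N$ and $1/\varepsilon$ are all at most $m^{O(1)}$. The exponents below do not depend on $C_2$ or $C_3$.

*Moments.* Let $\Phi(w)$ be $2+\|w\|$ plus the largest norm of a partial product with $0\le l\le l'\le L$. The back-propagation formula gives $\|\nabla U\|\le(m\Phi)^{O(1)}$. On $\mathcal E$ we have $\Phi\le m(2+\|w\|)^2$, and everywhere $\Phi\le2(2+\|w\|)^{L+1}$. By (A.2) and Gaussian concentration,
$$\mu_t\big(\|w\|>\sqrt p+\sqrt{2B}+u\big)\le2e^{-u^2/2}.$$
By (A.4) and Cauchy–Schwarz, the event $\mathcal E^c$ contributes at most $e^{-\sqrt m/2}m^{O(L)}\le1$ to each moment of $\Phi$ that we use. So these moments are $m^{O(1)}$, uniformly in $t$. In particular, $\Delta_t=\|w_t-w_{\underline t}\|$ satisfies $\mathbb E\Delta_t^4\le m^{O(1)}h^2$.

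*Stable activation patterns.* Let $y(w)$ be the smallest absolute value of a pre-activation. Freeze the activation patterns at $w$, and perturb $w$ by a vector of norm $\Delta\le1/((L+1)\Phi)$. Each partial product changes by at most
$$\Phi\big((1+\Phi\Delta)^{L+1}-1\big)\le2(L+1)\Phi^2\Delta .$$
If this is less than $y(w)$, induction over the layers shows that the frozen patterns are the true ones. Consider the event
$$\mathcal A_t=\big\{\,2(L+1)\Phi(w_t)^2\Delta_t\le h^{1/4}<y(w_t)\,\big\}.$$
The first two derivatives of $\mathcal L$ in $Z$ are polynomially bounded. So on $\mathcal A_t$, both $\nabla U$ and $\bar L$ differ between $w_t$ and $w_{\underline t}$ by at most $(m\Phi)^{O(1)}\Delta_t$.

*Probability of $\mathcal A_t$.* By Markov's inequality, the first condition fails with probability at most $m^{O(1)}h^{1/4}$. For the second, let $g_t$ be the square root of the Lebesgue density of $\mu_t$. Then
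$$\|\nabla g_t\|_{L^2}\le\Big(\int\|\nabla\sqrt{f_t}\|^2d\mu\Big)^{1/2}+\tfrac12\big(\mathbb E\|\nabla U(w_t)\|^2\big)^{1/2}.$$
By (A.3), the integral of this over $[0,t_*]$ is $m^{O(1)}$.

On $\mathcal E$, a pre-activation of size at most $h^{1/4}$ confines that neuron's coordinates in $w$ to a slab of half-width $\sqrt{2m}\,h^{1/4}$. The normal of the slab depends only on earlier layers. Lemma B.1 and a union bound give
$$\int_0^{t_*}\mathbb P(\mathcal A_t^c)\,dt\le m^{O(1)}\big(h^{1/4}+e^{-\sqrt m}\big).$$

Split the expectation in the lemma according to $\mathcal A_t$, and use Cauchy–Schwarz on $\mathcal A_t^c$. The result is at most $m^{O(1)}(h^{1/8}+e^{-\sqrt m/2})$. Since $h\le m^{-C_3}$, this is at most $\varepsilon^2/100$. ∎

## C Proof of the Fisher Information Bound

In this section, $\lesssim$ hides factors $(nd\kappa)^{O(1)}$. Normalize $f$ so that $f^2e^{-V}$ is a probability density, and let $\mathbb E$ denote its expectation. If $4\int\|\nabla f\|^2e^{-V}\ge1$, there is nothing to prove. Assume the contrary. By Fact 1, it suffices to show that $\mathbb EP_{ij}\lesssim b^{-1/4}$ for all $i\ne j$.

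### C.1 Key Calculations

Put
$$M^2=1+\mathbb E\|Z\|^2,\qquad R=\sqrt{1+\|K\|^2},\qquad t_i=\frac{\|q_i\|}R,\qquad c_i=\sum_jP_{ij}\|k_j-k_i\|^2 .$$

Let $X$ be a locally bounded measurable vector field. Suppose each coordinate of $X$ is Lipschitz in its own variable, locally uniformly. Integration by parts gives
$$\mathbb E\big[\operatorname{div}X-\langle X,\nabla V\rangle\big]=-2\int f\langle X,\nabla f\rangle e^{-V}.$$
Writing $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and applying Cauchy–Schwarz, we get
$$\big|\mathbb E\big[b\,\mathcal G(X)+\operatorname{div}X-\langle X,\Gamma Z\rangle\big]\big|\le\|X\|_2 .\tag{C.1}$$
In particular,
$$b\,\mathbb E\,\mathcal G(X)\le2\kappa M\|X\|_2-\mathbb E\operatorname{div}X.\tag{C.2}$$

**Splitting.** Since $d\ge2$, there is a measurable choice of unit vector $e(q_j)\perp q_j$. Use the field of Fact 3 with $x=e(q_j)$. It moves only keys and depends only on queries, so its divergence is zero. Also $\|X\|\le\sqrt n$. Hence (C.2) gives
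$$b\beta\,\mathbb E\big[P_{ij}\,|\langle q_i,e(q_j)\rangle|\big]\lesssim M.\tag{C.3}$$

**Bending.** At each point $Z$, use Fact 4 with $\varphi(x)=(R^2-\|x\|^2)/R$. The field is
$$u_l=\frac{2\|q_l\|}R\,k_l,\qquad v_l=\frac{R^2-\|k_l\|^2}{R}\,\frac{q_l}{\|q_l\|}.$$
Its gain is at least $\beta\sum_it_ic_i$, and $\|X\|^2\le4\|Q\|^2+nR^2$. We have $|\operatorname{div}_{q_l}u_l|\le2$. Since $R^2-\|k_l\|^2$ does not depend on $k_l$, we also have $|\operatorname{div}_{k_l}v_l|\le1$. Hence (C.2) gives
$$b\beta\,\mathbb E[t_ic_i]\lesssim M^2.\tag{C.4}$$

### C.2 Anti-concentration

Let $r=1/(8n\kappa^2)$ and $\chi_i=\min(1,t_i/r)$. Let $\chi$ be either the constant $1$ or $\chi_i$, and put $g=\chi fe^{-V/2}$. Expanding the square and integrating by parts gives the ground-state identity
$$\int\|\nabla_{q_i}(\chi f)\|^2e^{-V}=\int\|\nabla_{q_i}g\|^2+\int\Big(\tfrac14\|\nabla_{q_i}V\|^2-\tfrac12\Delta_{q_i}V\Big)g^2 .$$
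By Fact 2, $\Delta_{q_i}V\le b\beta^2c_i+\kappa d$. Also $\|\nabla_{q_i}\chi\|\le1/r$. Therefore
$$\int\|\nabla_{q_i}g\|^2\lesssim J:=1+b\beta^2\,\mathbb E[\chi^2c_i].$$

Fix $a>0$. Where $|\langle q_i,e(q_j)\rangle|\le a$, use $P_{ij}\le1$ and Lemma B.1. Elsewhere use (C.3). This gives
$$\mathbb E[\chi^2P_{ij}]\lesssim a\sqrt J+\frac M{b\beta a}.$$
Optimizing over $a$ yields $\mathbb E[\chi^2P_{ij}]\lesssim(M/(b\beta))^{1/2}J^{1/4}$.

For $\chi=1$, the bound $c_i\le2\|K\|^2$ gives $J\lesssim b\beta^2M^2$, so
$$\mathbb EP_{ij}\lesssim Mb^{-1/4}.\tag{C.5}$$
For $\chi=\chi_i$, the bound $\chi_i^2\le t_i/r$ and (C.4) give $J\lesssim\beta M^2$. Since $\beta\ge b^6$,
$$\mathbb E[\chi_i^2P_{ij}]\lesssim Mb^{-1/2}\beta^{-1/4}\le Mb^{-2}.\tag{C.6}$$

### C.3 Bounding the Norm

Split $\Pi_i=\chi_i^2\Pi_i+(1-\chi_i^2)\Pi_i$. For the first part, Fact 2, Jensen's inequality and (C.6) give
$$b\,\mathbb E[\chi_i^2\Pi_i]\le b\sum_{j\ne i}\big(\mathbb E[\chi_i^2P_{ij}]\big)^{1/2}\lesssim\sqrt M .$$

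For the second part, use the field whose only nonzero component is $u_i=(1-\chi_i^2)q_i$. Its gain is $(1-\chi_i^2)\Pi_i$, its norm is at most $rR$, and its divergence is at least $-2$. By (C.2),
$$b\,\mathbb E[(1-\chi_i^2)\Pi_i]\le2\kappa rM^2+2 .$$

Finally, apply (C.1) to $X=Z$, which has gain $2\Pi$ and divergence $2nd$:
$$\frac{M^2-1}\kappa\le\mathbb E\langle Z,\Gamma Z\rangle\le2b\,\mathbb E\Pi+2nd+M\le4n\kappa rM^2+(nd\kappa)^{O(1)}M .$$
Since $4n\kappa r=1/(2\kappa)$, we conclude that $M\lesssim1$. Now (C.5) proves Lemma 4.4. ∎

## D The Second-order Property

We prove Lemma 4.5. In this section $\beta=1$, and $\lesssim$ hides factors $(n\kappa)^{O(1)}$. Let $Z$ be second-order stationary, and put
$$R=\|Z\|,\qquad\alpha=\lambda^{1/(16n^2)},\qquad\omega=\log(1/\lambda).$$

### D.1 First-order Estimates

Stationarity gives $\nabla\mathcal L=-\lambda\Gamma Z$, and hence $2\Pi=\lambda\langle Z,\Gamma Z\rangle\ge0$. By Fact 2, it follows that $\mathcal L\le n\log n$ and $\lambda R^2\lesssim1$. Since $\ell_i\ge s_{ij}/n$, we obtain
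$$s_{ij}\lesssim1,\qquad\|\nabla\mathcal L\|\lesssim\sqrt\lambda,\qquad R\|\nabla\mathcal L\|\lesssim\lambda R^2\lesssim1.\tag{D.1}$$
The bound on $s_{ij}$ is an upper bound only.

Apply Fact 4 with $\varphi(x)=2R-\|x-k_i\|$ and $g_i=0$. This direction has norm $\lesssim R$, so
$$P_{ij}\|q_i\|\,\|k_j-k_i\|\lesssim1.\tag{D.2}$$
Similarly, Fact 3 gives, for every $x\in\mathbb R^d$,
$$\sum_{l\ne i}P_{li}|\langle q_l,x\rangle|\le|\langle q_i,x\rangle|+\sqrt n\,\|\nabla\mathcal L\|\,\|x\|.\tag{D.3}$$

**Lemma D.1.** $\lambda R^2\lesssim\alpha^2$.

*Proof.* Let $\vartheta=\lambda^{-1/(2n^2)}\ge2$. One of the intervals $(\vartheta^a,\vartheta^{a+1}]$, for integers $0\le a\le\binom n2$, contains no distance between two keys. Call it $(D,\vartheta D]$, so that $1\le D\le\lambda^{-1/4}$. Because $\vartheta\ge2$, the condition $\|k_i-k_j\|\le D$ defines an equivalence relation on $[n]$. Call its classes *clusters*, and fix one key $z_{\mathcal C}$ in each cluster $\mathcal C$.

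For an index $l$ and a cluster $\mathcal C$, define $c(l,\mathcal C)\in\mathcal C$ as follows. If $l\in\mathcal C$, it is $l$. Otherwise it is an index $j\in\mathcal C$ maximizing $\langle q_l,k_j\rangle$. Call $l$ *long* if $\|q_l\|D\ge\vartheta^{-1/2}$. Consider the direction $X$ given by
$$u_l=-\mathbf 1\{l\text{ long}\}\,q_l,\qquad v_l=\sum_{\mathcal C}\big(k_{c(l,\mathcal C)}-z_{\mathcal C}\big).$$

Clusters not containing $i$ contribute nonpositive terms to $\langle q_i,v_j-v_i\rangle$. So if $\mathcal C_i$ is the cluster of $i$, the derivative of $s_{ij}$ along $X$ satisfies
$$\dot s_{ij}\le-\mathbf 1\{i\text{ long}\}\,s_{ij}+s_{i,\,c(j,\mathcal C_i)} .$$
There are three cases.

- If $i$ is not long, then $\dot s_{ij}\le\|q_i\|D\le\vartheta^{-1/2}$.
- If $i$ is long and $j\in\mathcal C_i$, then $\dot s_{ij}\le0$.
- If $i$ is long and $j\notin\mathcal C_i$, then (D.2) gives $P_{ij}\lesssim1/(\|q_i\|\vartheta D)\le\vartheta^{-1/2}$. By Fact 2 and (D.1), $P_{ij}\dot s_{ij}\lesssim\vartheta^{-1/4}$.

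Summing, $\langle X,\nabla\mathcal L\rangle\lesssim\vartheta^{-1/4}=\alpha^2$. On the other hand, $X=(-Q,0)+Y$ with $\|Y\|\lesssim D$. Therefore
$$\lambda R^2\lesssim\Pi=\langle X-Y,\nabla\mathcal L\rangle\lesssim\alpha^2+D\sqrt\lambda\lesssim\alpha^2.\qquad∎$$

### D.2 Proof of Lemma 4.5

Fix $i$, write $x_j=k_j-k_i$, and set $P_{ii}=p_i$.

**Step 1: stability gives two large singular values.** Let $\mathbf A$ be the matrix with rows $\sqrt{P_{li}}\,q_l^\top$ for $l\in[n]$, followed by the rows of $\sqrt{\kappa\lambda}\,I_d$. Let $\mathbf B$ be the matrix with rows $\sqrt{P_{ij}}\,x_j^\top$ for $j\ne i$, followed by the rows of $\sqrt{\kappa\lambda}\,I_d$.

Move $q_i$ with velocity $u$ and $k_i$ with velocity $v$. The only nonzero derivatives of the scores are
$$\dot s_{ij}=\langle u,x_j\rangle-\langle q_i,v\rangle,\qquad\ddot s_{ij}=-2\langle u,v\rangle,\qquad\dot s_{li}=\langle q_l,v\rangle\qquad(j,l\neq i).$$
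Second-order stationarity and Fact 2 give
$$p_i\langle u,v\rangle\le\|\mathbf Bu\|^2+\|\mathbf Av\|^2\qquad\text{for all }u,v.$$
Hence $\|(\mathbf B^\top\mathbf B)^{-1/2}(\mathbf A^\top\mathbf A)^{-1/2}\|\le2/p_i$. By polar decomposition, $\mathbf A\mathbf B^\top$ has $d$ singular values that are at least $p_i/2$. Since $d\ge2$, its distance in spectral norm from the matrices of rank at most one is at least $p_i/2$.

**Step 2: removing small entries.** By Lemma D.1, entries of $\mathbf A\mathbf B^\top$ that involve an identity row are $\lesssim\sqrt\lambda R+\lambda\lesssim\alpha$ in absolute value. The other entries are
$$\mathbf T_{lj}=\sqrt{P_{li}P_{ij}}\,\langle q_l,x_j\rangle .$$
If $P_{li}<\lambda^3$ or $P_{ij}<\lambda^3$, then $|\mathbf T_{lj}|\lesssim\lambda^{3/2}R^2\lesssim\alpha$. Discard all of these rows and columns, and let $\mathbf T$ be the block that remains. Setting the discarded entries to zero changes $\mathbf A\mathbf B^\top$ by $\lesssim\alpha$ in norm.

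For a remaining column $j$, Fact 2 and (D.1) give $|s_{ij}|\lesssim\omega$. For a remaining row $l$, and for every $j$, they give the upper bound
$$\langle q_l,x_j\rangle=s_{lj}-s_{li}\lesssim\omega .$$
Moreover $\sum_{j\ne i}P_{ij}\langle q_l,x_j\rangle=\langle q_l,\nabla_{q_i}\mathcal L\rangle$, whose absolute value is $\lesssim1$ by (D.1). Using $|y|=2\max(y,0)-y$, we get
$$\sum_{j\ne i}P_{ij}|\langle q_l,x_j\rangle|\lesssim\omega .\tag{D.4}$$

**Step 3: the rest is nearly of rank one.** Let $\mathcal J$ be the set of remaining columns with $|s_{ij}|\ge\alpha$. If it is empty, let $z=0$. Otherwise let
$$z=\frac{\sum_{j\in\mathcal J}P_{ij}\operatorname{sign}(s_{ij})\,x_j}{\sum_{j\in\mathcal J}P_{ij}|s_{ij}|},\qquad\text{so that}\quad\langle q_i,z\rangle=1,\quad\|z\|\le\frac{2R}\alpha .$$
Put $x_j'=x_j-\mathbf 1\{j\in\mathcal J\}\,s_{ij}z$, and define $\mathbf T'$ like $\mathbf T$ with $x_j'$ in place of $x_j$. Then $\mathbf T-\mathbf T'$ has rank at most one.

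In the following sums, indices range over the remaining rows and columns. For each row, the definition of $z$ and (D.4) give
$$\sum_jP_{ij}|\langle q_l,x_j'\rangle|\le2\sum_jP_{ij}|\langle q_l,x_j\rangle|\lesssim\omega .$$
For each column, $|\langle q_i,x_j'\rangle|\le\alpha$ and $\|x_j'\|\lesssim\omega R/\alpha$. So (D.3), (D.1) and Lemma D.1 give
$$\sum_lP_{li}|\langle q_l,x_j'\rangle|\lesssim\alpha+\lambda R^2\omega/\alpha\lesssim\alpha\omega .$$
The Schur test, with weights $\sqrt{P_{li}}$ and $\sqrt{P_{ij}}$, now yields $\|\mathbf T'\|\lesssim\sqrt{\omega\cdot\alpha\omega}$.

Thus $\mathbf A\mathbf B^\top$ is within $\lesssim\omega\sqrt\alpha$ of a matrix of rank at most one. By Step 1,
$$p_i\lesssim\omega\sqrt\alpha=\lambda^{1/(32n^2)}\log(1/\lambda).\qquad∎$$
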